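# Low-Tubal-Rank Tensor Recovery via Convex Programs: One Program Is Worth Two Gradient Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank matrix is recovered exactly by one convex program once the restricted isometry constant $\delta$ is below an absolute threshold. We show that this fails for low-tubal-rank tensors with long tubes, for every convex regularizer and every deterministic rule for redesigning it between solves. Let $n_3$ be the tube length, and let the frontal slices be large enough. For $q\lesssim\delta^2n_3$, the best worst-case relative error of $q$ adaptively chosen convex programs is $(\Theta(\delta))^{2q}$, which $2q$ projected gradient steps already attain. The number of convex programs and gradient evaluations needed for exact recovery at condition number $\kappa$ is, up to absolute constants,
$$1+\min\{\delta^2n_3,\ \log(\kappa n_3)/\log(1/\delta)\}.$$
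We also construct, for each convex regularizer, a positive semi-definite instance on which it fails while factorized gradient descent converges linearly.

**Index Terms:** low-tubal-rank tensor recovery, t-SVD, convex regularization, factorized gradient descent, oracle complexity.

## I. Introduction

Low-tubal-rank tensor recovery seeks a tensor $\mathcal X_\star\in\mathbb R^{n\times n\times n_3}$ of tubal rank at most $r$ from linear measurements
$$\mathbf y=\mathfrak M(\mathcal X_\star).$$
Guarantees usually assume that $\mathfrak M$ has the tensor restricted isometry property (T-RIP) with some constant $\delta$.

Three kinds of method are common. One can minimize the tensor nuclear norm (TNN) [3], [4], reweight it iteratively [5], or take gradient steps on a low-rank model. Liu, Han, Tang, Zhao and Wang [1] proposed factorized gradient descent (FGD) for T-positive semi-definite (T-PSD) tensors and compared all three kinds. FGD was the fastest. In their phase-transition experiment it also recovered tensors that TNN missed.

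One might suspect that TNN is simply a poor convex surrogate. For matrices, a single nuclear norm program is exact when $\delta$ is a small constant [6], whereas gradient methods only approach the target geometrically. We therefore ask:

*How much can convex programs achieve for tubal rank, if each regularizer is arbitrary and may be designed from the solutions of the earlier programs?*

We answer this up to absolute constants. Table I summarizes the results.

**Table I.** Guarantees and obstructions under T-RIP.

| Method | Condition | Conclusion |
|---|---|---|
| Regularized TNN [4] | $\delta\lesssim 1/n_3$ | stable recovery |
| FGD from a small start [8] | $\delta\lesssim\kappa^{-2}(rn_3)^{-1/2}$ | stable recovery |
| Any one convex regularizer (Theorem 2) | $\delta\gtrsim n_3^{-1/2}$ | fails where FGD succeeds |
| Any $q$ adaptive programs (Theorem 1) | $\delta\gtrsim(q/n_3)^{1/2}$ | error at least $(\delta/75)^{2q}$ |
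| Algorithm 1 (Theorem 1) | $\delta\le1/9$ | exact, with an order-optimal query count |

### A. Main contributions

- We prove a lower bound for arbitrary adaptive sequences of convex programs. For constant $\delta$, exact recovery needs order $n_3$ programs in general, and order $\log n_3$ even when $\kappa=1$.
- We prove matching upper bounds, both for the contraction per program and for exact termination. Only an upper bound on the tubal rank is required.
- We separate the algorithm of [1] from every fixed convex regularizer, including regularizers that enforce the T-PSD constraint.

### B. Related work

*1) Recovery within the t-SVD framework.* TNN succeeds with order-optimal Gaussian measurements [3], but its T-RIP guarantee in [4] deteriorates with $n_3$. After [1], FGD was analyzed from small initialization [7], [8], and the factorized landscape was studied in [9]. Projected gradient descent is the method of [10], with tubal versions in [11]. Algorithm 1 combines it with a linearized truncated nuclear norm [12], [13]. None of these works limits what other convex programs could do.

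*2) Limits of convexity in other models.* The closest work concerns sparsity in levels, the vector analogue of tubal rank. For $\ell_1$ minimization, the admissible isometry constant decays like the inverse square root of the number of levels [14], [15]. Thresholding methods avoid this loss [16]. Our kernel vectors are in the spirit of the counterexamples in [14].

Optimal convex regularizers for sparse, low-rank and two-level models are studied in [17]. Barriers under Gaussian measurements appear in [18], [19]. These results concern a single program. We know of no earlier lower bound for adaptive sequences of arbitrary regularizers under restricted isometry.

Our proofs borrow the resisting-oracle framework [20], the $k$-support norm [21], and the block decomposition of [22]. The termination argument resembles the iteration count for hard thresholding pursuit in [23].

## II. Notations and preliminaries

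Let $\overline X^{(k)}$, $k\in\mathbb Z_{n_3}$, be the frontal slices of the Fourier transform of $\mathcal X$ along its tubes. The t-product $*$ multiplies these slices, and the tubal rank is their largest rank [2]. A tensor is T-PSD if all these slices are positive semi-definite. A *pair* is a set of frequencies $\{k,-k\}$ with $0<k<n_3/2$. Placing the same real matrix at both frequencies of a pair gives a real tensor.

To $\mathcal X$ we associate the block diagonal matrix $X=n_3^{-1/2}\operatorname{diag}(\overline X^{(k)})$. Then $\langle\mathcal X,\mathcal Y\rangle=\langle X,Y\rangle:=\operatorname{Re}\operatorname{tr}(X^*Y)$. We use the following notation.

- The singular values of $\mathcal X$ are those of $X$. Their sum $\|\mathcal X\|_*$ is the TNN up to normalization.
- $\kappa(\mathcal X)$ is the ratio of the largest singular value to the smallest nonzero one.
- $\operatorname{sgn}(\mathcal X)$ is obtained by replacing every nonzero singular value by 1.
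- $\Sigma_p$ is the set of tensors of tubal rank at most $p$.
- $\mathrm T_p(\mathcal X)$ is a truncated t-SVD, which is a nearest point of $\Sigma_p$.

We also use the norm
$$\|\mathcal X\|_{[p]}=\|\mathrm T_p(\mathcal X)\|_F=\max\{\langle\mathcal X,\mathcal U\rangle:\mathcal U\in\Sigma_p,\ \|\mathcal U\|_F\le1\}.$$

**Definition 2.1 (T-RIP [4]).** The map $\mathfrak M$ has T-RIP$(p,\delta)$ if $\big|\|\mathfrak M(\mathcal U)\|_2^2-\|\mathcal U\|_F^2\big|\le\delta\|\mathcal U\|_F^2$ for all $\mathcal U\in\Sigma_p$.

An *instance* consists of a map with T-RIP$(6r,\delta)$ and a nonzero target $\mathcal X_\star\in\Sigma_r$. We write $\kappa=\kappa(\mathcal X_\star)$.

Three elementary facts will be used. First, polarization gives
$$|\langle\mathcal U,\mathcal V\rangle-\langle\mathfrak M(\mathcal U),\mathfrak M(\mathcal V)\rangle|\le\delta\|\mathcal U\|_F\|\mathcal V\|_F\tag{1}$$
whenever the two tubal ranks sum to at most $6r$.

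Second, for every tensor $\mathcal H$,
$$\|\mathrm T_r(\mathcal X_\star+\mathcal H)-\mathcal X_\star\|_F\le2\|\mathcal H\|_{[2r]}.\tag{2}$$
Indeed, the difference $\mathcal D\in\Sigma_{2r}$ on the left satisfies $\|\mathcal D-\mathcal H\|_F\le\|\mathcal H\|_F$, so $\|\mathcal D\|_F^2\le2\langle\mathcal D,\mathcal H\rangle$.

Third, for a subspace $\mathbb K$, let $\mathfrak M_{\mathbb K}$ list the coordinates in an orthonormal basis of $\mathbb K^\perp$. This map has T-RIP$(6r,\delta)$ provided that
$$\|\mathcal H\|_{[6r]}^2\le\delta\|\mathcal H\|_F^2\quad\text{for all }\mathcal H\in\mathbb K.\tag{3}$$
Indeed, the projection $\mathcal H$ of $\mathcal U\in\Sigma_{6r}$ onto $\mathbb K$ satisfies $\|\mathcal H\|_F^2=\langle\mathcal H,\mathcal U\rangle\le\sqrt\delta\|\mathcal H\|_F\|\mathcal U\|_F$.

## III. Main results

### A. Formulation of adaptive convex recovery

**Definition 3.1.** A *$q$-query method* is a deterministic procedure that accesses the instance through at most $q$ queries and then outputs a tensor $\widehat{\mathcal X}$. There are two kinds of query.

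- *Convex query.* The method chooses a finite convex function $R$ with bounded sublevel sets. It also chooses a closed, convex, nondecreasing $\ell:[0,\infty)\to[0,\infty]$ with $\ell(0)=0$ and $\ell(t)\to\infty$. It receives a minimizer of
$$R(\mathcal X)+\ell(\|\mathfrak M(\mathcal X)-\mathbf y\|_2).$$
- *Gradient query.* The method chooses $\mathcal Y$. It receives $\|\mathfrak M(\mathcal Y)-\mathbf y\|_2$ and $\mathfrak M^*(\mathfrak M(\mathcal Y)-\mathbf y)$.

Each query may depend on all earlier answers, and computation between queries is unlimited. Guarantees must hold whichever minimizer is returned. The *relative error* is $\|\widehat{\mathcal X}-\mathcal X_\star\|_F/\|\mathcal X_\star\|_F$.

The model includes equality-constrained, residual-constrained and penalized programs. It also includes reweighting with convex subproblems, proximal gradient methods for nonconvex penalties, and FGD with spectral initialization. Some restriction on access is necessary: otherwise a method could find $\mathcal X_\star$ by exhaustive search and submit $R=\|\cdot-\mathcal X_\star\|_F$.

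The following method uses three queries per round.

> **Algorithm 1.** Input: $r$ and $T$. Set $\mathcal X_0=0$. For $t=0,\dots,T-1$:
>
> 1. Subject to $\mathfrak M(\mathcal X)=\mathbf y$, minimize
> $$\|\mathcal X\|_*-\langle\operatorname{sgn}(\mathcal X_t),\mathcal X\rangle+(\|\mathcal X\|_F-2\|\mathbf y\|_2)_+.$$
> Apply $\mathrm T_r$ to the minimizer and call the result $\mathcal X_t'$.
> 2. Let $\mathcal Y$ be whichever of $\mathcal X_t,\mathcal X_t'$ has the smaller residual.
> 3. Set $\mathcal X_{t+1}=\mathrm T_r\big(\mathcal Y-\mathfrak M^*(\mathfrak M(\mathcal Y)-\mathbf y)\big)$.
>
> Return $\mathcal X_T$.

The gradient query at $\mathcal X_0$, made first, supplies $\|\mathbf y\|_2$. The last term in step 1 serves only to make the sublevel sets bounded.

### B. Main theorems

**Theorem 1.** Let $0<\delta\le1/9$ and $q\ge1$.

**(a)** On every instance, relative error at most $(2\delta)^{2q}$ is attained with $q$ convex queries. It is also attained with $2q$ gradient queries.

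**(b)** Suppose $n\ge21r/\delta+q$ and $n_3\ge2700q/\delta^2$. Then every $q$-query method has relative error at least $(\delta/75)^{2q}$ on some instance with $\kappa\le(75/\delta)^{2q}$.

**(c)** If also $n_3\ge(75/\delta)^{4q+2}$, the instance in (b) can be chosen with $\kappa=1$.

**(d)** On every instance, Algorithm 1 returns $\mathcal X_\star$ exactly once
$$T\ge2+\min\Big\{162\,\delta^2n_3,\ \frac{2\log(\kappa n_3)}{\log(1/\delta)}\Big\}.$$

**Corollary 1.** Let $\delta\le1/9$, $n\ge21r/\delta+\delta^2n_3$ and $1\le\kappa\le\infty$. The least number of queries that exactly recovers every instance of condition number at most $\kappa$ is, up to absolute constant factors,
$$1+\min\Big\{\delta^2n_3,\ \frac{\log(\kappa n_3)}{\log(1/\delta)}\Big\}.$$

**Remark 3.1.** Since $(2\delta)^5\le\delta/75$, in the range of (b) the worst-case error of $10q$ projected gradient steps is no larger than that of any $q$ convex programs. As $\delta\to0$, the factor 10 can be replaced by $2+o(1)$.

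For a single program we can use T-PSD targets and allow hard constraints. In the next theorem, FGD is the algorithm of [1]. Its factor $\mathcal F_0\in\mathbb R^{n\times r\times n_3}$ comes from the top $r$ eigenpairs of each Fourier slice of $\mathfrak M^*(\mathbf y)$, and
$$\mathcal F_{t+1}=\mathcal F_t-\eta\,\mathfrak M^*(\mathfrak M(\mathcal F_t*\mathcal F_t^*)-\mathbf y)*\mathcal F_t.$$

**Theorem 2.** Let $0<\delta<1$, $n\ge7r/\delta$ and $n_3\ge101/\delta^2$. For every convex $R$ with values in $(-\infty,\infty]$, there is an instance with the following properties.

**(a)** The target is T-PSD. Each Fourier slice has rank $r$ and eigenvalues in $\{0,\frac12,1\}$.

**(b)** The target is not the unique minimizer of $R$ subject to $\mathfrak M(\mathcal X)=\mathbf y$.

**(c)** For every $0<\eta\le1/10$, each Fourier slice of $\mathcal F_t*\mathcal F_t^*-\mathcal X_\star$ has spectral norm at most $(1-\eta/2)^t$.

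**Remark 3.2.** The scale $\delta\asymp n_3^{-1/2}$ is the right one. We show after Lemma 2 that TNN is exact when $\delta<1/(1+\sqrt{n_3})$. So no convex regularizer improves the T-RIP threshold of TNN by more than a constant factor.

### C. Analysis of one round

*1) What one program achieves.* Put
$$\nu=\frac{\delta}{(1-\delta)\sqrt r},\qquad b=\lfloor(8\nu)^{-2}\rfloor,\qquad\rho(\mathcal X)=\|\mathcal X-\mathrm T_{2r}(\mathcal X)\|_*.$$
For $\delta\le1/9$ we have $(8\nu)^{-2}\ge r/(81\delta^2)\ge r$. Hence
$$b\ge r,\qquad b\ge r/(162\delta^2),\qquad8\nu\sqrt b\le1.\tag{4}$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\mathcal X_\star$, continued by zeros. At most $rn_3$ of them are nonzero.

**Lemma 1.** If $\mathfrak M(\mathcal H)=0$, then $\|\mathcal H\|_{[4r]}\le\nu\rho(\mathcal X_\star+\mathcal H)$.

*Proof.* Let $\mathcal H_0=\mathrm T_{4r}(\mathcal H)$. Let $\mathcal H_1,\mathcal H_2,\dots$ collect the following singular values of each slice in groups of $r$. By (1),
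$$(1-\delta)\|\mathcal H_0\|_F^2\le-\sum_{l\ge1}\langle\mathfrak M(\mathcal H_0),\mathfrak M(\mathcal H_l)\rangle\le\delta\|\mathcal H_0\|_F\sum_{l\ge1}\|\mathcal H_l\|_F.$$
In each diagonal block, the Frobenius norm of a group is at most $r^{-1/2}$ times the sum of the preceding $r$ singular values. Writing $H^{(k)}$ for the blocks of $H$, we get
$$\sum_{l\ge1}\|\mathcal H_l\|_F\le r^{-1/2}\sum_k\sum_{i>3r}\sigma_i(H^{(k)})\le r^{-1/2}\rho(\mathcal X_\star+\mathcal H).$$
The last step is Weyl's inequality $\sigma_{i+r}(H^{(k)})\le\sigma_i(X_\star^{(k)}+H^{(k)})$. ∎

The next lemma says that one program removes $b$ further singular values from the error bound, however small they are.

**Lemma 2.** Let $\delta\le1/9$ and $e=\|\mathcal X_t-\mathcal X_\star\|_F$. Suppose that $j=0$, or that $\sigma_j>0$ and $e\le\sqrt b\,\sigma_j$. Then
$$\|\mathcal X_t'-\mathcal X_\star\|_F\le8\nu\sum_{i>j+b}\sigma_i.$$

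*Proof.* We work with block diagonal matrices. Write $W=\operatorname{sgn}(X_t)$ and $X_\star=\sum_i\sigma_iu_iv_i^*$, with each term supported in one block. Put
$$d_i=\|Wv_i-u_i\|_2^2+\|W^*u_i-v_i\|_2^2\le8.$$

Let a tilde denote the Hermitian dilation $\widetilde Y=\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$. Then $\widetilde W|\widetilde X_t|=\widetilde X_t$. Hermitian matrices satisfy $\||A|-|B|\|_F\le\|A-B\|_F$, as one sees by expanding in their two eigenbases. Therefore
$$\sum_i\sigma_i^2d_i=\big\|\widetilde W|\widetilde X_\star|-\widetilde X_\star\big\|_F^2\le4\|\widetilde X_\star-\widetilde X_t\|_F^2=8e^2.$$

Let $J=\min\{j+b,\operatorname{rank}X_\star\}$. Let $P$ and $Q$ project onto the spans of $u_1,\dots,u_J$ and of $v_1,\dots,v_J$. Define
$$E=\sum_{i\le J}u_iv_i^*+(I-P)W(I-Q).$$
This matrix has spectral norm at most 1, and its blocks have rank at most $2r$. Since $(I-P)(W-E)(I-Q)=0$,
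$$\|W-E\|_F^2\le\sum_{i\le J}d_i\le8b+8b.$$
The two terms bound the indices $i\le j$ and $j<i\le J$.

Write $D_W(X)=\|X\|_*-\langle W,X\rangle$, and let $\widehat X=X_\star+H$ be the minimizer in step 1. The extra penalty vanishes at $X_\star$, so $D_W(\widehat X)\le D_W(X_\star)$. Using von Neumann's trace inequality for the first step,
$$\rho(\widehat X)\le D_E(\widehat X)\le D_E(X_\star)+\langle W-E,H\rangle.$$
The blocks of $W-E$ have rank at most $3r$, so Lemma 1 gives
$$\rho(\widehat X)\le2\sum_{i>J}\sigma_i+\nu\|W-E\|_F\,\rho(\widehat X).\tag{5}$$
By (4), $\nu\|W-E\|_F\le\frac12$. Hence $\rho(\widehat X)\le4\sum_{i>J}\sigma_i$. Lemma 1 and (2) finish the proof. ∎

For Remark 3.2, take $W=0$ and $J=\operatorname{rank}X_\star$ in (5). This gives $\rho(\widehat X)\le\nu\sqrt{rn_3}\,\rho(\widehat X)$. If $\delta<1/(1+\sqrt{n_3})$, then $\rho(\widehat X)=0$, and Lemma 1 forces $H=0$.

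*2) What one program cannot achieve.* Put $s=\lceil20/\delta\rceil\le21/\delta$ and $L=s^2$.

A *band* is a set of $m$ pairs. Given orthonormal vectors $v_1,\dots,v_{sr}\in\mathbb R^n$, the band carries $s$ *atoms*. The $i$-th atom has Fourier slice
$$\sum_{(i-1)r<l\le ir}e_lv_l^{\mathsf T}$$
at every frequency of the band and zero elsewhere, and is then scaled to unit Frobenius norm. Its nonzero singular values all equal $(2rm)^{-1/2}$.

A *cell* is the span of the atoms on $L+1$ disjoint bands of equal size. We identify it isometrically with $\mathbb R^{(L+1)\times s}$, one row per band. An array with at most one nonzero entry per row lies in $\Sigma_r$. The quantity $\|\cdot\|_{[6r]}^2$ is the sum, over rows, of the six largest squared entries.

**Lemma 3.** If $n\ge sr+q$, then on any prescribed bands there is a cell orthogonal to any $q$ given tensors.

*Proof.* In each band, choose $v_1,\dots,v_{sr}$ in order. Require $v_l$ to be orthogonal to its predecessors. Also require the tensor with slices $e_lv_l^{\mathsf T}$ on that band to be orthogonal to the given tensors. These are fewer than $sr+q$ homogeneous linear conditions on $v_l$. ∎

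Index the rows by $0,\dots,L$, and define two arrays by listing their rows:
$$x=(0;\ e_1;\dots;e_1),\qquad h=\Big(\frac{\mathbf 1}{6s};\ -\frac{e_1}{3L};\dots;-\frac{e_1}{3L}\Big).$$
They satisfy
$$\|x\|_F=s,\qquad\|h\|_F^2\ge\frac1{36s},\qquad\|h\|_{[6r]}^2=\frac5{18s^2}.\tag{6}$$
Let $\Gamma$ be the finite group generated by permutations of the rows and signed permutations within individual rows.

**Lemma 4.** For any numbers $\alpha_\gamma\in[-1,1]$ and any $\gamma_0\in\Gamma$,
$$\gamma_0(x+3h)\in\operatorname{conv}\{\gamma(x+\alpha_\gamma h):\gamma\in\Gamma\}.$$

*Proof.* Fix an array $g$. Let $w_k$ be the largest absolute entry in row $k$, and put $w_*=\min_kw_k$ and $N=\sum_kw_k-w_*$. Then $N\ge Lw_*$. Since $w_0\ge w_*$ and $1-1/L\ge\frac12$,
$$\langle g,x+3h\rangle\le\frac{w_0}2+\Big(1-\frac1L\Big)(N+w_*-w_0)\le\frac{w_*}2+\Big(1-\frac1L\Big)N\le\Big(1-\frac1{2L}\Big)N.$$
The number $N$ is unchanged when $\Gamma$ acts on $g$, so the same bound holds for $\gamma_0(x+3h)$.

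Now choose $\gamma$ that sends row 0 to a row attaining $w_*$, and aligns every other row of $x$ with a largest entry of $g$. Then
$$\langle g,\gamma x\rangle=N,\qquad|\langle g,\gamma h\rangle|\le\frac{w_*}6+\frac N{3L}\le\frac N{2L}.$$
So $\langle g,\gamma(x+\alpha_\gamma h)\rangle\ge(1-\frac1{2L})N$. No linear functional strictly separates the point from the hull. ∎

We say that a tensor $\mathcal G$ is *constant* on a set if $\langle\mathcal G,\cdot\rangle$ is. A point minimizes a finite convex function over an affine space exactly when some subgradient there is constant on that space.

**Lemma 5.** Let $R$ be finite and convex with bounded sublevel sets. Let $\mathcal B^\circ$ minimize $R$ on an affine space $\mathbb B$, and let $\mathcal G^\circ\in\partial R(\mathcal B^\circ)$ be constant on $\mathbb B$. Fix a cell orthogonal to $\mathcal G^\circ$, a tensor $\mathcal D$, and $\lambda>0$. For $\gamma\in\Gamma$, define
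$$\mathbb S_\gamma=\{\mathcal B+t(\mathcal D+\lambda\gamma x)+\tau\lambda\gamma h:\ \mathcal B\in\mathbb B,\ t,\tau\in\mathbb R\}.$$
Then, for some $\gamma$, the minimum of $R$ on $\mathbb S_\gamma$ is attained with $|t|\le|\tau|$.

*Proof.* Suppose not. For each $\gamma$, choose a minimizer $\mathcal Y_\gamma$ with parameters $|\tau_\gamma|<|t_\gamma|$. The point $\mathcal B^\circ$ has $t=\tau=0$, so it is not a minimizer on $\mathbb S_\gamma$. Hence
$$0>R(\mathcal Y_\gamma)-R(\mathcal B^\circ)\ge\langle\mathcal G^\circ,\mathcal Y_\gamma-\mathcal B^\circ\rangle=t_\gamma\langle\mathcal G^\circ,\mathcal D\rangle.$$
All the $t_\gamma$ therefore have the same sign.

Let $\gamma_0$ maximize $R(\mathcal Y_\gamma)$. Apply Lemma 4 with $\alpha_\gamma=\tau_\gamma/t_\gamma$, and let $\pi_\gamma$ be the resulting convex weights. Put $t=(\sum_\gamma\pi_\gamma/t_\gamma)^{-1}$. The numbers $t\pi_\gamma/t_\gamma$ are again convex weights, and
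$$\sum_\gamma\frac{t\pi_\gamma}{t_\gamma}\mathcal Y_\gamma=\mathcal B+t(\mathcal D+\lambda\gamma_0x)+3t\lambda\gamma_0h$$
for some $\mathcal B\in\mathbb B$. This point lies in $\mathbb S_{\gamma_0}$, and by convexity its value is at most $R(\mathcal Y_{\gamma_0})$. It is thus a minimizer with $\tau=3t$, a contradiction. ∎

### D. Main proofs

**Proof of Theorem 1(a).** Let $\mathcal Y\in\Sigma_r$ be the current estimate, and put $\mathcal D=\mathcal X_\star-\mathcal Y$. A unit gradient step gives $\mathcal X_\star-(I-\mathfrak M^*\mathfrak M)\mathcal D$. By (1) and (2), its truncation has error at most $2\delta\|\mathcal D\|_F$.

For a convex step, take the norm with unit ball $\operatorname{conv}\{\mathcal U\in\Sigma_{2r}:\|\mathcal U\|_F\le1\}$. Minimize the distance to $\mathcal Y$ in this norm subject to $\mathfrak M(\mathcal X)=\mathbf y$, and write the solution as $\mathcal X_\star+\mathcal H$.

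Since $\mathcal X_\star$ is feasible, $\mathcal D+\mathcal H$ is a convex combination $\sum_i\pi_i\mathcal U_i$ with $\mathcal U_i\in\Sigma_{2r}$ and $\|\mathcal U_i\|_F\le\|\mathcal D\|_F$. Thus
$$\sum_i\pi_i\|\mathcal U_i-\mathcal D\|_F^2\le-2\langle\mathcal D,\mathcal H\rangle\le2\|\mathcal D\|_F\|\mathcal H\|_{[2r]}.$$
Because $\mathfrak M(\mathcal H)=0$, we have $\mathcal H=\sum_i\pi_i(I-\mathfrak M^*\mathfrak M)(\mathcal U_i-\mathcal D)$. So (1) and Cauchy–Schwarz give
$$\|\mathcal H\|_{[2r]}\le\delta\big(2\|\mathcal D\|_F\|\mathcal H\|_{[2r]}\big)^{1/2}.$$
Hence $\|\mathcal H\|_{[2r]}\le2\delta^2\|\mathcal D\|_F$. By (2), the truncated solution has error at most $(2\delta)^2\|\mathcal D\|_F$. Iterating either step from zero proves the claim. ∎

**Proof of Theorem 1(b) and (c).**

*Step 1: reducing the queries.* We use only maps of the form $\mathfrak M_{\mathbb K}$. For these, the residual norm is the distance to the affine space $\mathbb A=\mathcal X_\star+\mathbb K$. For a convex query, define
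$$\widetilde R(\mathcal A)=\min_{\mathcal X}\{R(\mathcal X)+\ell(\|\mathcal X-\mathcal A\|_F)\}.$$
This function is finite and convex, has bounded sublevel sets, and does not depend on the instance. If $\mathcal A$ minimizes it over $\mathbb A$, then any inner minimizer $\mathcal X$ is a valid answer.

For a gradient query at $\mathcal Y$, take $\widetilde R=\|\cdot-\mathcal Y\|_F^2$. Its minimizer $\mathcal A$ over $\mathbb A$ gives the gradient $\mathcal Y-\mathcal A$ and the residual norm $\|\mathcal Y-\mathcal A\|_F$. It therefore suffices to answer queries of the form "minimize $\widetilde R_j$ over $\mathbb A$".

*Step 2: answering them.* Put $\mu=1/(12s^2)$. Reserve disjoint bands of size one for cells $0,\dots,q+1$. They fit because $n_3\ge2(q+2)(s^2+1)+1$.

Choose cell 0 arbitrarily and let $\mathcal H_0$ be its copy of $h$. Set $\mathcal Z_0=0$, $\theta_0=1$ and $\mathbb B_0=\{\mathcal H_0\}$. We maintain the following invariant after $j$ queries.

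> For each $i\le j$, the answer $\mathcal A_i$ lies in the affine space $\mathbb B_j$, and a recorded subgradient $\mathcal G_i\in\partial\widetilde R_i(\mathcal A_i)$ is constant on $\mathbb B_j\cup\{\mathcal Z_j\}$.

Given $\widetilde R_j$, minimize it over $\mathbb B_{j-1}$ and take $\mathcal G^\circ$ as in Lemma 5. By Lemma 3, choose cell $j$ orthogonal to $\mathcal G^\circ,\mathcal G_1,\dots,\mathcal G_{j-1}$. Apply Lemma 5 with $\mathbb B=\mathbb B_{j-1}$, $\mathcal D=\mathcal Z_{j-1}-\mathcal H_0$ and $\lambda=\mu^j$. It provides $\gamma$ and a minimizer $\mathcal A_j$ with $|t|\le|\tau|$. We answer $\mathcal A_j$.

Let $\theta_j=t/\tau$, or $\theta_j=0$ if $\tau=0$, so that $|\theta_j|\le1$. Set
$$\mathcal Z_j=\mathcal Z_{j-1}+\mu^j\gamma x,\qquad\mathcal H_j=\mu^j\gamma h,$$
$$\mathbb B_j=\mathbb B_{j-1}+\mathbb R\big(\mathcal H_j+\theta_j(\mathcal Z_j-\mathcal H_0)\big).$$
Then $\mathcal A_j\in\mathbb B_j$ and $\mathbb B_j\cup\{\mathcal Z_j\}\subset\mathbb S_\gamma$. Record a subgradient $\mathcal G_j\in\partial\widetilde R_j(\mathcal A_j)$ that is constant on $\mathbb S_\gamma$. The earlier $\mathcal G_i$ are also constant on $\mathbb S_\gamma$, by the invariant and the choice of cell. So the invariant persists.

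*Step 3: two consistent instances.* Choose cell $q+1$ orthogonal to $\mathcal G_1,\dots,\mathcal G_q$. Using its copy of $x$, put
$$\mathcal X_\star^\pm=\mathcal Z_q\pm\mu^{q+1}x,\qquad\mathbb A^\pm=\operatorname{aff}(\mathbb B_q\cup\{\mathcal X_\star^\pm\}).$$
Both targets lie in $\Sigma_r$. Each $\mathcal G_i$ is constant on $\mathbb A^\pm$, so every answer is valid for both affine spaces.

*Step 4: checking T-RIP.* Fix either sign. The direction space $\mathbb K$ of $\mathbb A$ is spanned by
$$\mathcal K_i=\mathcal H_i-\theta_i(\mathcal X_\star-\mathcal Z_i),\qquad0\le i\le q.$$
Write $\mathcal H_i=\mu^ih^{(i)}$ and $\mathcal X_\star=\sum_{l=1}^{q+1}\mu^lx^{(l)}$. Here $h^{(i)}$ and $x^{(l)}$ are $\Gamma$-images of $h$ and $x$ in their respective cells. A general element of $\mathbb K$ is
$$\mathcal H=\sum_ic_i\mu^{-i}\mathcal K_i=\sum_ic_ih^{(i)}-\sum_l\Big(\sum_{i<l}c_i\theta_i\mu^{l-i}\Big)x^{(l)}.$$
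Different cells use disjoint frequencies. By Young's convolution inequality, the last sum has Frobenius norm at most
$$\frac{s\mu}{1-\mu}\|c\|_2\le\frac{\|c\|_2}{11s}.$$
With (6) and $s\ge20$, this gives
$$\|\mathcal H\|_{[6r]}\le\Big(\sqrt{\tfrac5{18}}+\tfrac1{11}\Big)\frac{\|c\|_2}s\le\frac{0.62\|c\|_2}s,$$
$$\|\mathcal H\|_F\ge\Big(\frac1{6\sqrt s}-\frac1{11s}\Big)\|c\|_2\ge\frac{\|c\|_2}{7\sqrt s}.$$
The squared ratio is at most $19/s\le\delta$, so (3) holds.

*Step 5: the error.* The method returns the same tensor on both instances. That tensor is at distance at least $s\mu^{q+1}$ from one of the targets, and both targets have norm at most $s\mu/\sqrt{1-\mu^2}$. Since $\mu\ge\delta^2/5292$, the relative error is at least
$$\mu^q\sqrt{1-\mu^2}\ge(\delta/75)^{2q}.$$
The condition number is $\mu^{-q}\le(75/\delta)^{2q}$. This proves (b).

For (c), give each band of cell $j\ge1$ the integer size $\mu^{-2(q+1-j)}$. The argument is unchanged, and every nonzero singular value of $\mathcal X_\star^\pm$ now equals $\mu^{q+1}/\sqrt{2r}$. At most $2(s^2+1)\mu^{-2q}$ pairs are used, and these are available when $n_3\ge(75/\delta)^{4q+2}$. ∎

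**Remark 3.3 (few measurements).** The hard maps can be compressed to $O(nrn_3/\delta^2)$ measurements, at the cost of replacing $\delta$ by $2\delta$.

Let $\mathcal Y_j$ be the $j$-th returned minimizer or gradient query point. Let $\mathbb G\subset\mathbb K^\perp$ be spanned by the $\mathcal G_j$ and the projections of the $\mathcal Y_j-\mathcal X_\star$ onto $\mathbb K^\perp$. Keep the at most $2q$ coordinates in $\mathbb G$. Multiply the coordinates in $(\mathbb K+\mathbb G)^\perp$ by a matrix $G$ with $m'$ rows and independent $\mathcal N(0,1/m')$ entries.

Residual norms and gradients at the $\mathcal Y_j$ are unchanged. Every residual norm is at least the distance to $\mathcal X_\star+\mathbb G^\perp$, on which $\mathcal A_j$ still minimizes $\widetilde R_j$. So all answers remain valid.

For a symmetric bounded set $S$ of Gaussian width $w$, we have $\mathbb E\sup_{u\in S}\big|\|Gu\|_2-\|u\|_2\big|\le Cw/\sqrt{m'}$ [24, Theorem 9.1.1]. The unit sphere of $\Sigma_{6r}$ has width $O(\sqrt{nrn_3})$, and orthogonal projection does not increase width. Hence some $G$ with $m'=O(nrn_3/\delta^2)$ gives T-RIP$(6r,2\delta)$.

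**Proof of Theorem 1(d).** Let $e_t$ and $e_t'$ be the Frobenius errors of $\mathcal X_t$ and $\mathcal X_t'$. Step 2 loses at most a factor $\sqrt{(1+\delta)/(1-\delta)}$, and step 3 gains a factor $2\delta$. Hence
$$e_{t+1}\le\min\{\tfrac14,3\delta\}\cdot\min\{e_t,e_t'\}.\tag{7}$$
In particular, zero error persists.

For $t\ge1$, put $a_t=\max_{l\ge t}2^{l-t}\sigma_{lb}$. Then
$$a_t=\max\{\sigma_{tb},2a_{t+1}\},\qquad\sum_{i>tb}\sigma_i\le b\sum_{l\ge t}\sigma_{lb}\le2ba_t.$$
We claim that $e_t\le\sqrt b\,a_t$ for all $t\ge1$. Whenever Lemma 2 applies with $j=tb$, (7) and (4) give
$$e_{t+1}\le4\nu b\,a_{t+1}\le\sqrt b\,a_{t+1}.$$
The case $t=0$ starts the induction. For the inductive step, assume $e_t>0$. If $a_t=\sigma_{tb}$, then Lemma 2 applies with $j=tb$. Otherwise $a_t=2a_{t+1}$, and the bound $e_{t+1}\le e_t/4$ suffices. This proves the claim.

We have $a_t=0$ once $tb>rn_3$. By (4), this holds for $t>162\delta^2n_3$, which gives the first bound.

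For the second bound, let $j=\operatorname{rank}X_\star$. Since $3\delta\le\sqrt\delta$, (7) gives $e_t\le\delta^{t/2}\kappa\sqrt{rn_3}\,\sigma_j$. This is at most $\sqrt b\,\sigma_j$ once $t\ge2\log(\kappa n_3)/\log(1/\delta)$. Lemma 2 then gives $e_t'=0$, so $e_{t+1}=0$. ∎

**Proof of Corollary 1.** The upper bound is part (d). Let $Q\ge1$ be the least number of queries. Since $\log(75/\delta)\le3\log(1/\delta)$, parts (b) and (c) give, respectively,
$$Q\gtrsim\min\Big\{\delta^2n_3,\frac{\log\kappa}{\log(1/\delta)}\Big\},\qquad Q\gtrsim\frac{\log n_3}{\log(1/\delta)}.$$
Add the three lower bounds and use $\min\{A,B+C\}\le\min\{A,B\}+C$. ∎

## IV. An instance separating FGD from convex regularization

This section proves Theorem 2. Here put $s=\lfloor7/\delta\rfloor\ge7$ and $L=s^2$. Label $L+1$ pairs by $0,\dots,L$, which is possible because $n_3\ge2s^2+3$. Let $P_1,\dots,P_s$ be diagonal rank-$r$ projectors with disjoint supports.

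### A. Failure of the convex program

Consider the following finite family of T-PSD tensors. At each labeled pair $k$, the Fourier slice is some $P_{i_k}$, and at exactly one of these pairs it is halved. At all other frequencies the slice is $P_1$. Every member satisfies (a).

Let $\mathcal X_\star$ maximize $R$ over the family, and relabel so that its halved pair is 0. Let $\mathcal H$ have slice $s\sum_iP_i$ at pair 0, slice $-P_{i_k}$ at each pair $k\ge1$, and zero elsewhere. Then
$$\frac{\|\mathcal H\|_{[6r]}^2}{\|\mathcal H\|_F^2}=\frac{6s^2+s^2}{s^3+s^2}=\frac7{s+1}\le\delta.$$
By (3), the map $\mathfrak M=\mathfrak M_{\mathbb R\mathcal H}$ has T-RIP$(6r,\delta)$.

Now draw a random member of the family. Choose the halved pair uniformly, and keep the indices $i_k$ of $\mathcal X_\star$. If the halved pair is not 0, then with probability $\frac12$ replace $i_0$ by a uniform index. The mean of this random tensor is
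$$\mathcal X_\star+\frac{\mathcal H}{2(L+1)}.$$
It is feasible and differs from $\mathcal X_\star$. By convexity, its value is at most $R(\mathcal X_\star)$. This proves (b).

### B. Convergence of FGD

We have $\mathfrak M^*(\mathbf y)=\mathcal X_\star+\beta\mathcal H$, where $\beta=(s^2-s/2)/(s^3+s^2)\in(0,1/s)$. The initial product $\mathcal F_0*\mathcal F_0^*$ is therefore exact at the unlabeled frequencies. At the labeled pairs its slices are
$$(\tfrac12+p)P_{i_0}\quad\text{and}\quad(1-p'/s)P_{i_k}\ \ (k\ge1),\tag{8}$$
with $p=p'=\beta s\in(0,1)$.

Suppose the current product has the form (8) with $p,p'\in[0,1]$. Put
$$g=\frac{sp-p'}{s+1},\qquad g'=\frac{sp'-p}{s+1}.$$
The tensor $\mathfrak M^*(\mathfrak M(\mathcal F_t*\mathcal F_t^*)-\mathbf y)$ has diagonal Fourier slices and vanishes at the unlabeled frequencies. At pair 0 it acts on the range of $P_{i_0}$ as the scalar $g$. At pair $k\ge1$ it acts on the range of $P_{i_k}$ as $-g'/s$. One FGD step thus preserves the form (8), with
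$$p_+=p-cg,\qquad c=\eta(\tfrac12+p)(2-\eta g),$$
$$p'_+=p'-c'g',\qquad c'=\eta(1-p'/s)(2+\eta g'/s).$$

Since $|g|,|g'|\le1$, both $c$ and $c'$ lie in $[0.95\eta,1]$. Therefore
$$0\le p_+=\Big(1-\frac{cs}{s+1}\Big)p+\frac c{s+1}p'\le\Big(1-c\,\frac{s-1}{s+1}\Big)\max\{p,p'\}\le\Big(1-\frac\eta2\Big)\max\{p,p'\}.$$
The same bounds hold for $p'_+$. Induction proves (c). ∎

## V. Conclusion

Under T-RIP alone, convex programming has no decisive advantage for tensors with long tubes. Until order $\delta^2n_3$ programs have been solved, each is worth only a constant number of gradient steps in the worst case, and that constant tends to two as $\delta\to0$. Algorithm 1 reaches the exact target with an order-optimal number of queries.

These are worst-case statements with unoptimized constants. They do not describe Gaussian measurements, for which TNN succeeds [3]. Theorem 1 concerns deterministic methods and finite-valued regularizers, and its hard targets are generally nonsymmetric. For T-PSD targets and hard constraints, we have proved the obstruction only for one program. We leave open whether the full count in Corollary 1 persists in that setting, and whether randomization reduces it.

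## References

[1] Z. Liu, Z. Han, Y. Tang, X.-L. Zhao and Y. Wang, "Low-tubal-rank tensor recovery via factorized gradient descent," arXiv:2401.11940.

[2] M. E. Kilmer and C. D. Martin, "Factorization strategies for third-order tensors," *Linear Algebra Appl.*, 2011.

[3] C. Lu, J. Feng, Z. Lin and S. Yan, "Exact low tubal rank tensor recovery from Gaussian measurements," arXiv:1806.02511.

[4] F. Zhang, W. Wang, J. Huang, Y. Wang and J. Wang, "RIP-based performance guarantee for low-tubal-rank tensor recovery," arXiv:1906.01774.

[5] H. Wang et al., "Generalized nonconvex approach for low-tubal-rank tensor recovery," *IEEE Trans. Neural Netw. Learn. Syst.*, 2022.

[6] B. Recht, M. Fazel and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Rev.*, 2010.

[7] S. Karnik, A. Veselovska, M. Iwen and F. Krahmer, "Implicit regularization for tubal tensor factorizations via gradient descent," arXiv:2410.16247.

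[8] Z. Liu, H. Geng, X. Wang, Y. Tang, Z. Han and Y. Wang, "The power of small initialization in noisy low-tubal-rank tensor recovery," arXiv:2603.02729.

[9] E. Agyei-Kodie, L. Huang, S. Li and X. Liang, "Strict-saddle landscapes and multi-rank geometry in low-tubal-rank tensor sensing," arXiv:2609.37865.

[10] P. Jain, R. Meka and I. Dhillon, "Guaranteed rank minimization via singular value projection," *NIPS*, 2010.

[11] R. Grotheer, S. Li, A. Ma, D. Needell and J. Qin, "Iterative singular tube hard thresholding algorithms for tensor recovery," arXiv:2304.04860.

[12] Y. Hu, D. Zhang, J. Ye, X. Li and X. He, "Fast and accurate matrix completion via truncated nuclear norm regularization," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2013.

[13] T.-X. Jiang, T.-Z. Huang, X.-L. Zhao and L.-J. Deng, "Multi-dimensional imaging data recovery via minimizing the partial sum of tubal nuclear norm," *J. Comput. Appl. Math.*, 2020.

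[14] A. Bastounis and A. C. Hansen, "On the absence of uniform recovery in many real-world applications of compressed sensing and the restricted isometry property and nullspace property in levels," *SIAM J. Imaging Sci.*, 2017.

[15] Y. Traonmilin and R. Gribonval, "Stable recovery of low-dimensional cones in Hilbert spaces: One RIP to rule them all," *Appl. Comput. Harmon. Anal.*, 2018.

[16] B. Adcock, S. Brugiapaglia and M. King-Roskamp, "The benefits of acting locally: Reconstruction algorithms for sparse in levels signals with stable and robust recovery guarantees," *IEEE Trans. Signal Process.*, 2021.

[17] Y. Traonmilin, R. Gribonval and S. Vaiter, "A theory of optimal convex regularization for low-dimensional recovery," *Inf. Inference*, 2024.

[18] C. Mu, B. Huang, J. Wright and D. Goldfarb, "Square deal: Lower bounds and improved relaxations for tensor recovery," arXiv:1307.5870.

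[19] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, 2022.

[20] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[21] A. Argyriou, R. Foygel and N. Srebro, "Sparse prediction with the $k$-support norm," *NIPS*, 2012.

[22] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *C. R. Math.*, 2008.

[23] J.-L. Bouchot, S. Foucart and P. Hitczenko, "Hard thresholding pursuit algorithms: Number of iterations," *Appl. Comput. Harmon. Anal.*, 2016.

[24] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
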